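# Trading Unlabeled Examples for Labels in Rare Class Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A compact rare class shows up as a bump in the density of the data. The majority class may have many similar bumps of its own, and ruling them out costs labels. We ask how many of these labels can be replaced by unlabeled examples. Suppose that a class of prior $p$ is uniform on a ball of radius $r$, near which the majority is smooth and no denser than the class. Elsewhere, the majority density is restricted only by a bound $I$ on its Fisher information. In every fixed dimension $d\ge2$, with $n\gtrsim p^{-1}\log(1/p)$ unlabeled examples, we prove that the minimax number of labels is
$$\Theta\Big(\min\Big\{\frac1p,\ 1+\frac{Ir^2}{np^2}\Big\}\Big).$$
We also determine the effect of stronger overlap and of blurred or imperfectly spherical boundaries. The upper bound comes from a new method, RISE, which ranks spheres by the sharpness of the density change across them and needs none of $p$, $r$ and $I$.

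## 1 Introduction

In rare class discovery, a learner holds a pool of unlabeled examples and requests labels until it has seen every class (Pelleg & Moore 2004; Fine & Mansour 2006). Random sampling spends about $1/p$ labels on a class of prior $p$. He and Carbonell (2007; 2008) proposed to find a compact class, even inside the support of the majority, by querying where the local density changes most. Their guarantees require the majority density to be almost flat everywhere. Over the radius of the rare class, it may change by at most a fraction $p$ of the height of that class.

A realistic majority is not flat. Legitimate transactions, for example, form many small clusters of their own. Such a *decoy* can have the same mass and radius as the rare class, but if the majority is smooth, the decoy has a softer edge. Seeing the difference takes data and no labels. So how many labels is a larger pool worth?

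Earlier work does not seem to have asked this. SEDER (He & Carbonell 2009) and hierarchical mean shift (Vatturi & Wong 2009) dispense with the class priors, but give no such trade-off. The value of unlabeled data has been quantified for learning classifiers (Castelli & Cover 1996; Sharma 2026). The closest study of that kind is (Singh, Nowak, & Zhu 2008), which also exploits jumps of the marginal density. Multiscale scans (Arias-Castro, Donoho, & Huo 2005; Rivera & Walther 2013) optimally detect a bump against a known background. Here the background is unknown, and its own bumps are statistically significant.

We answer the question up to factors that depend only on the dimension, with no logarithmic gap. We keep He and Carbonell's idea of density differentials, but score an edge by the Fisher information that the majority would need in order to imitate it. That a sample gives lower confidence bounds on Fisher information goes back to (Donoho 1988). Our main step is a bound on the number of high-scoring candidates, over all locations, radii and edge widths together. We also show that He and Carbonell's methods ALICE and MALICE can need order $\min\{1/p,Ir^2/p\}$ labels on arbitrarily large pools, where RISE needs $O(1)$.

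Section 2 describes RISE and proves its guarantee. Section 3 compares it with other methods through lower bounds, and Section 4 concludes. The paper is theoretical and reports no experiments.

## 2 Edge Ranking Method

### 2.1 Notation

The pool consists of $n\ge2$ independent examples in $\mathbb R^d$, $d\ge2$, whose labels are hidden. Class $i\in\{1,\dots,m\}$ has prior $p_i$ and density $f_i$, and class 1 is the majority. Put $h=\sum_ip_if_i$. We write $f(A)=\int_Af$, and $N(A)$ for the number of examples in $A$. The closed ball of radius $r$ about $z$ is $B(z,r)$. Positive constants $c,C$ depend only on $d$ and may change between occurrences. Numbered constants are fixed.

We take $f_1$ to be locally Lipschitz, and define
$$\mu(A)=\int_{A\cap\{f_1>0\}}\frac{\|\nabla f_1\|^2}{f_1},\qquad I=\mu(\mathbb R^d)<\infty .$$
Thus $I$ is the Fisher information of the majority. For instance, any distribution observed with Gaussian noise of variance $\kappa^2$ per coordinate has $I\le d/\kappa^2$.

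Fix a finite set $U$ of unit vectors with two properties: any $d+1$ members are affinely independent, and every unit vector is within $1/20$ of at least $d+3$ members. A generic fine net of the sphere will do. By compactness, there is $\sigma\in(0,1]$ such that the members of $U$ are at least $\sigma$ apart and any $d+1$ of them satisfy
$$\max_k|\langle u_k,y\rangle+t|\ge\sigma(\|y\|+|t|)\qquad\text{for all }y\in\mathbb R^d,\ t\in\mathbb R.\tag{1}$$
Fix a power of two $\epsilon\le\sigma/(100d)$. Powers of two may have negative exponents.

### 2.2 Method

Identify the sphere of center $z$ and radius $s$ with the point $(z,s)\in\mathbb R^{d+1}$. For each power of two $R$, cut $\mathbb R^d\times[R,2R)$ into half-open dyadic cubes of side $\epsilon R$. These are the *roots* of scale $R$. The *core* of a root with center $(z_0,s_0)$ is $B(z_0,R/4)$.

For each power of two $w\le\epsilon R$, the dyadic subcubes of side $\epsilon w$ of a root are its *nodes of width $w$*. A node $v$ with center $(z,s)$ has an inner and an outer *window* in each direction $u\in U$:
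$$A_u^-(v)=\{z+t\xi:\ \|\xi\|=1,\ \|\xi-u\|\le\epsilon,\ s-w<t\le s\},$$
$$A_u^+(v)=\{z+t\xi:\ \|\xi\|=1,\ \|\xi-u\|\le\epsilon,\ s<t\le s'\}.$$
Here $s'\le s+w$ is chosen to make the two volumes equal. Let $A_u=A_u^-\cup A_u^+$. The *differential* of $v$ is
$$Z(v)=\min_{u\in U}\Big(\sqrt{N(A_u^-(v))}-\sqrt{N(A_u^+(v))}\Big).$$

Let $H=C_1\log n$, with $C_1$ from Lemma 1 below. For $M\in\{1,2,4,\dots\}$, let $\ell$ be the least integer $\ell\ge0$ with $2^\ell M\ge H$. A node $v$ of width $w$ is *$M$-confirmed* if $2^\ell w\le\epsilon R$ and
$$Z(v_j)\ge\sqrt{2^jM}\qquad\text{for }j=0,\dots,\ell,$$
where $v_j$ is the node of width $2^jw$ that contains $v$.

> **Algorithm 1** Ranking by Information in Spherical Edges (RISE)
>
> **Require:** the pool, an overlap parameter $\eta\in(0,1]$, and $\delta\in(0,1/2]$
>
> 1. Let $L=\log(3/\delta)$ and $T=\lceil 2L/\eta\rceil$.
> 2. Give each root the score $\sup M/w^2$, taken over all $M$ and $w$ for which it has an $M$-confirmed node of width $w$. If there is none, the score is 0.
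> 3. **for** each root of positive score, in decreasing order of score, **do**
> 4. &nbsp;&nbsp;&nbsp; Obtain the labels of the first $T$ examples in its core, or of all of them if there are fewer.
> 5. **end for**

The intuition has three parts. First, a differential of $\sqrt M$ across width $w$ costs the majority about $M/(nw^2)$ of Fisher information, whatever the radius or mass of the decoy. Second, requiring a differential in every direction keeps one sharp feature from supporting all the spheres that pass through it. Third, a thin window may hold only a constant number of examples, too few to survive a union bound over all spheres. Confirmation at the larger widths leaves few nodes that can pass by chance.

### 2.3 Justification

**Assumptions**

1. Each rare density $f_i$ vanishes outside $B_i=B(b_i,r_i)$, has convex superlevel sets, and equals its maximum on $B(b_i,(1-\tau_i)r_i)$, where $0\le\tau_i\le1/2$. We call $a_i=p_i\max f_i$ the *height* of the class.
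2. The balls $B(b_i,2r_i)$, $i=2,\dots,m$, are pairwise disjoint.

The uniform ball of He and Carbonell is the case $\tau_i=0$. Positive $\tau_i$ allows a blurred edge, or a convex support that is only nearly round. The pointwise smoothness required below is local and much weaker than theirs. The two sets of hypotheses are not nested, however, since a small Lipschitz constant does not bound $I$.

**Theorem 1.** Let $i$ be a rare class and let $\lambda\ge1$. If

1. the majority is locally bounded and smooth, i.e. $p_1f_1\le a_i/\eta$ and $p_1\|\nabla f_1\|\le\lambda a_i/r_i$ almost everywhere on $B(b_i,2r_i)$;
2. the edge is not too wide, i.e. $\tau_i\le1/(C\lambda)$;
3. the pool is large enough, i.e. $np_i\eta\ge C\lambda\log(n/\delta)$;

then with probability at least $1-\delta$, RISE discovers class $i$ within its first $Q_i$ queries, where $Q_i$ is a random variable with
$$\mathbb E\,Q_i\le\frac{CL}{\eta}\left[m+\frac{Ir_i^2}{p_i\eta}\Big(\tau_i+\frac{L}{np_i\eta}\Big)\right].$$

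**Proof.** Five lemmas bound the number of high-scoring roots. After them, we show that class $i$ produces such a root.

Let $\zeta(v)$ be defined like $Z(v)$, with $nh(\cdot)$ in place of $N(\cdot)$.

**Lemma 1.** For each node $v$ and each $t>0$,
$$\Pr[|Z(v)-\zeta(v)|\ge t]\le4|U|e^{-t^2/4}.$$
If $C_1$ is large enough, the event $G$ that $|Z(v)-\zeta(v)|\le\sqrt H/2$ for all nodes has probability at least $1-1/n$.

**Proof.** The Chernoff bound and the inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ give
$$\Pr\big[|\sqrt{N(A)}-\sqrt{nh(A)}|\ge t\big]\le2e^{-t^2}$$
for each set $A$. Applying this with $t/2$ to the $2|U|$ windows proves the first claim.

For the second, we use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet, & Lugosi 2005, Theorem 5.1). For a family of sets with growth function $\Pi$, they give
$$\Pr\left[\sup_A\frac{|N(A)-nh(A)|}{\sqrt{\max\{N(A),nh(A)\}}}>t\right]\le8\Pi(2n)e^{-t^2/4}.$$
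The ratio is at least $|\sqrt{N(A)}-\sqrt{nh(A)}|$. Each window is defined by boundedly many linear and quadratic inequalities, so $\Pi(2n)\le(2n+1)^C$. Take $t=\sqrt H/4$. ■

For a root of scale $R$ and center $(z_0,s_0)$, define its *patches* $P_u=B(z_0+s_0u,\sigma R/10)$, $u\in U$. They lie in $B(z_0,3R)$ and are at least $4\sigma R/5$ apart. For every node $v$ of the root, $A_u(v)$ lies within $(d+3)\epsilon R$ of $z_0+s_0u$. Hence $P_u$ contains the $\epsilon R$-neighborhood of $A_u(v)$.

The next lemma is a version for measures of the linear bound on well-separated pairs (Callahan & Kosaraju 1995).

**Lemma 2.** For any finite Borel measure $\nu$ and any $t>0$, at most $C\nu(\mathbb R^d)/t$ roots have two patches each of $\nu$-measure at least $t$.

**Proof.** Consider any finite set of such roots, with smallest scale $R_0$. A patch of scale $R$ meets at most $C'$ dyadic cubes of side $\epsilon R$, where $C'$ depends only on $d$. Call a dyadic cube in $\mathbb R^d$ *heavy* if its side is at least $\epsilon R_0$ and its measure is at least $t/C'$.

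The minimal heavy cubes are disjoint. Choosing a point in each gives a set $X$ with $|X|\le C'\nu(\mathbb R^d)/t$ that meets every heavy cube. So each of our roots has two patches within $\sigma R/100$ of $X$.

List $X$ in farthest-point order $y_1,y_2,\dots$, so that the distances $\rho_k=\operatorname{dist}(y_k,\{y_1,\dots,y_{k-1}\})$ are non-increasing, with $\rho_1=\infty$. Every point of $X$ is within $\sigma R/10$ of the prefix $\{y_k:\rho_k>\sigma R/10\}$. For a root of scale $R$, this prefix therefore has points within $0.11\sigma R$ of two different patches. These points are distinct and lie in $B(z_0,4R)$. The later one, $y_k$, satisfies
$$\sigma R/10<\rho_k\le8R.$$
Charge the root to $y_k$. Each point is charged at no more than $C$ scales, and by no more than $C$ roots of each scale. ■

**Lemma 3.** Fix a root, a width $w$, distinct $u_0,\dots,u_d\in U$, and points $y_0,\dots,y_d$. At most $C$ nodes $v$ of this root and width have $y_k\in A_{u_k}(v)$ for all $k$.

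**Proof.** Let $(z,s)$ and $(\tilde z,\tilde s)$ be the centers of two such nodes. Then
$$\|y_k-z\|-\|y_k-\tilde z\|=\langle\xi_k,\tilde z-z\rangle,\qquad \xi_k=\frac{(y_k-z)+(y_k-\tilde z)}{\|y_k-z\|+\|y_k-\tilde z\|}.$$
The vector $\xi_k$ is a convex combination of two unit vectors within $\epsilon$ of $u_k$, so $\|\xi_k-u_k\|\le\epsilon$. Since $y_k$ is within $w$ of both spheres, $|\langle\xi_k,\tilde z-z\rangle+\tilde s-s|\le2w$. By (1),
$$(\sigma-\epsilon)(\|\tilde z-z\|+|\tilde s-s|)\le2w.$$
The centers lie on a grid of mesh $\epsilon w$, which proves the claim. ■

The Jacobian $t^{d-1}$ varies by a factor of less than 2 on $[s-w,s+w]$. On each ray, the two windows receive the same weight $\int t^{d-1}dt\le ws^{d-1}$. Bound the oscillation of $f_1$ along the ray by the integral of $\|\nabla f_1\|$, integrate over the rays, and apply Cauchy–Schwarz. This gives
$$|f_1(A_u^-)-f_1(A_u^+)|\le2w\int_{A_u}\|\nabla f_1\|\le2w\sqrt{f_1(A_u)\,\mu(A_u)}.\tag{2}$$

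Define the *energy* $\mathcal E$ of a root to be the second largest of the numbers $\mu(P_u)$, $u\in U$.

**Lemma 4.** All but $Cm$ roots have the following property. For every width $w$ and every $y>0$, at most $C(nw^2\mathcal E/y)^{d+1}$ of the root's nodes of width $w$ satisfy $\zeta(v)\ge\sqrt y$.

**Proof.** Discard a root if some $B_j$ with $\epsilon R<r_j<R/\epsilon$ meets $B(z_0,3R)$. This removes at most $C$ roots per class. Discard it also if two of its patches contain class centers. By Lemma 2 for the counting measure on the centers, this removes at most $Cm$ roots.

Consider a remaining root. A *small* class, with $r_j\le\epsilon R$, can meet $A_u(v)$ only if $b_j\in P_u$. So small classes affect at most one direction. At most one *large* class, with $r_j\ge R/\epsilon$, meets $B(z_0,3R)$, because any two are more than $6R$ apart by Assumption 2.

If there is such a large class $j$, let $\xi_0$ be a unit vector with $b_j-z_0=\|b_j-z_0\|\xi_0$. Otherwise let $\xi_0$ be any unit vector. At least $d+3$ directions of $U$ are within $1/20$ of $\xi_0$. Among them we can choose $u_0,\dots,u_d$ that are unaffected by small classes and satisfy $\mu(P_{u_k})\le\mathcal E$.

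We claim that the large class gives $A_{u_k}^-(v)$ no more mass than $A_{u_k}^+(v)$. Take a ray $z+t\xi$ through these windows, so that $\|\xi-\xi_0\|\le1/10$. Put $t_*=\|b_j-z_0\|+3R\le2r_j$. Then
$$\|z+t_*\xi-b_j\|\le\|z-z_0\|+t_*/10+3R\le4R+r_j/5\le r_j/2.$$
So $f_j$ attains its maximum at $z+t_*\xi$. Its superlevel sets are convex, so it is non-decreasing along the ray for $t\le t_*$. This range includes both windows, which proves the claim.

Consequently $h(A_{u_k}^-)-h(A_{u_k}^+)\le p_1[f_1(A_{u_k}^-)-f_1(A_{u_k}^+)]$. If $\zeta(v)\ge\sqrt y$, the left side is positive. Using $h\ge p_1f_1$ and (2), we get, for every $k$,
$$y\le\frac{n\,[h(A_{u_k}^-)-h(A_{u_k}^+)]^2}{h(A_{u_k})}\le4nw^2\mu(A_{u_k}(v)).$$
On the other hand, integrating Lemma 3 against $\mu^{\otimes(d+1)}$ gives
$$\sum_{v\text{ of width }w}\ \prod_{k=0}^d\mu(A_{u_k}(v))\le C\prod_{k=0}^d\mu(P_{u_k})\le C\mathcal E^{d+1}.$$
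Each node with $\zeta(v)\ge\sqrt y$ contributes at least $(y/(4nw^2))^{d+1}$ to this sum. ■

**Lemma 5.** For every $\gamma>0$, the expected number of roots with score at least $\gamma$ is at most $C(m+nI/\gamma)$.

**Proof.** For a root with the property in Lemma 4, we first show that
$$\Pr[\text{score}\ge\gamma\text{ and }G]\le C(n\mathcal E/\gamma)^{d+1}.\tag{3}$$
On this event, some node $v$ of width $w$ is $M$-confirmed with $M/w^2\ge\gamma$. Call $v_j$ *genuine* if $\zeta(v_j)\ge\frac12\sqrt{2^jM}$. Since $G$ holds, $v_\ell$ is genuine.

If $v_0$ is genuine, Lemma 4 gives $1\le C(n\mathcal E/\gamma)^{d+1}$, and (3) is trivial. Otherwise, for some $j<\ell$, the node $v_{j+1}$ is genuine and $v_j$ is not. In that case $Z(v_j)-\zeta(v_j)\ge\frac12\sqrt{2^jM}$.

Fix $M$, $w$ and $j$. A node of width $2^{j+1}w$ contains $2^{d+1}$ nodes of width $2^jw$. So by Lemma 4, the possible $v_j$ lie in a non-random set of size at most $C(2^jnw^2\mathcal E/M)^{d+1}$. By Lemma 1, the probability in (3) is at most
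$$C\sum_{M}\sum_{j\ge0}\ \sum_{w:\,w^2\le M/\gamma}\Big(\frac{2^jnw^2\mathcal E}{M}\Big)^{d+1}e^{-2^jM/16}
\le C\Big(\frac{n\mathcal E}{\gamma}\Big)^{d+1}\sum_{j,k\ge0}2^{j(d+1)}e^{-2^{j+k}/16}.$$
The last series converges, which proves (3).

Now sum over the roots, using Lemma 2 with $\nu=\mu$. At most $CnI/\gamma$ roots have $n\mathcal E/\gamma\ge1$. For $k\ge1$, at most $C2^knI/\gamma$ roots have $n\mathcal E/\gamma\in[2^{-k},2^{1-k})$, and each contributes at most $C2^{-k(d+1)}$. Roots of zero energy contribute nothing. With the discarded roots, the total on $G$ is at most $C(m+nI/\gamma)$.

Finally, a root of positive score has an example in every patch. By Lemma 2 for the counting measure on the pool, there are at most $Cn$ such roots. The complement of $G$ therefore adds at most $C$ to the expectation. ■

We return to class $i$ and drop its subscript. Put $K=np\eta$, and consider the root containing $(b,r)$. Let $v$ be the node of width $w$ containing $(b,r)$, where
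$$\tau r/\epsilon\le w\le\epsilon r/(2\lambda).\tag{4}$$
Its center satisfies $\|z-b\|+|s-r|\le d\epsilon w$. Its windows lie in $B(b,2r)$, so they meet no other rare class. They have a common volume $W\ge cr^{d-1}w$.

The function $pf_i$ equals $a$ on $B(z,s-(d+1)\epsilon w)$ and vanishes outside $B(z,s+d\epsilon w)$. Within a window, a layer of thickness $(d+1)\epsilon w$ has volume at most $2(d+1)\epsilon W\le W/8$. So the class contributes at least $3aW/4$ to $h(A_u^-)-h(A_u^+)$.

By (2) and condition 1, the majority changes this difference by at most $4wW\lambda a/r\le aW/4$. Also $h(A_u^\pm)\le2aW/\eta$ and $a\ge cp/r^d$. Therefore
$$\zeta(v)\ge\frac{\sqrt n\,aW/2}{2\sqrt{2aW/\eta}}=\sqrt{\frac{n\eta aW}{32}}\ge\sqrt{\frac{c_0Kw}{r}}.\tag{5}$$

Let $w_0=r(\tau/\epsilon+C_2L/K)$. Choose powers of two $w$ and $M$ with
$$w_0\le w<2w_0,\qquad \frac{c_0Kw}{8r}<M\le\frac{c_0Kw}{4r}.$$
For large $C_2$ we have $M\ge c_0C_2L/8\ge1$. The largest width needed for confirmation is
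$$2^\ell w\le\max\{w,\,2Hw/M\}\le\max\{2w_0,\,16Hr/(c_0K)\}.$$
By conditions 2 and 3, all of $w,2w,\dots,2^\ell w$ thus satisfy (4). By (5), $\zeta(v_j)\ge2\sqrt{2^jM}$ for $j\le\ell$. By Lemma 1, $v$ fails to be $M$-confirmed with probability at most
$$4|U|\sum_{j\ge0}e^{-2^jM/4}\le\delta/3,$$
again for large $C_2$.

When $v$ is confirmed, its root has score at least $\gamma=M/w^2$, and
$$\frac{nI}{\gamma}\le\frac{8nIrw}{c_0K}\le\frac{CIr^2}{p\eta}\Big(\tau+\frac LK\Big).$$
Let $Q_i$ be $T$ times the number of roots with score at least $\gamma$. Lemma 5 gives the stated bound on $\mathbb E\,Q_i$.

It remains to check that visiting this root discovers the class. Its core lies in $B(b,r/2)$ and has radius at least $r/8$. By condition 3, the expected number of examples in the core is at least $8^{-d}np\ge4T$. So the core has fewer than $T$ examples with probability at most $2e^{-T}\le\delta/3$.

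Given the positions of all the examples, the labels are independent. Each example in the core belongs to class $i$ with probability at least $a/(a+a/\eta)\ge\eta/2$. The first $T$ all miss the class with probability at most $e^{-\eta T/2}\le\delta/3$. The three failure probabilities sum to at most $\delta$. ■

### 2.4 Implementational Issues

RISE fixes its order of queries before seeing any label. It uses neither the priors, the radii, $m$, $\tau_i$, $\lambda$ nor $I$.

To find all the classes, run it with $\delta/m$ in place of $\delta$. If every class meets the conditions of Theorem 1, the proof applies with the smallest of the thresholds $\gamma$. The total cost is then the *maximum* of the individual bounds, so decoys are paid for only once.

The computation is finite almost surely. At most $Cn$ roots contain a node with $Z(v)>0$. By Lemma 3, each has at most $Cn^{d+1}$ such nodes per width. Sufficiently small widths have none, because no $d+2$ examples lie on one sphere. We have not optimized the running time, and the constants grow rapidly with $d$.

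## 3 Comparison with Other Methods

Let $\mathcal F$ be the family of problems with one rare class of parameters $p,r,\tau$ that satisfy Assumption 1, satisfy condition 1 of Theorem 1 with $\lambda=1$, and have Fisher information at most $I$.

Let $Q^*$ be the least budget with which some method finds a rare example with probability at least $1/2$ on every problem in $\mathcal F$. The method may be randomized and adaptive, and it may know $p,r,\tau,\eta$ and $I$. Put
$$D=\frac{Ir^2}{p\eta}\Big(\tau+\frac1{np\eta}\Big).$$

### 3.1 Arbitrary methods

**Theorem 2.** If

1. $p\le c\eta$ and $np\eta\ge1$;
2. either $\eta=1$ or $Ir^2\ge C(p/\eta)^{2/d}$;

then $Q^*\ge c\min\{1/p,(1+D)/\eta\}$. If also $\tau\le c$ and $np\eta\ge C\log n$, then
$$Q^*=\Theta\Big(\min\Big\{\frac1p,\ \frac{1+D}{\eta}\Big\}\Big).$$

The second alternative in condition 2 says, up to a constant, that $I$ allows a Gaussian majority $1/\eta$ times as high as the rare class. Taking $\eta=1$ and $\tau=0$ gives the formula in the abstract. For $\tau>0$, the order of $Q^*$ stops improving at $n\approx1/(p\eta\tau)$.

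**Proof.** For the upper bound, apply Theorem 1 with $\delta=1/4$ and Markov's inequality, or query $\lceil1/p\rceil$ examples at random, whichever is cheaper.

For the lower bound, rescale so that $r=1$. This preserves $Ir^2$. Let $g_0$ be the uniform density on the unit ball. For $0<t\le1/2$, let $g_t$ be the density proportional to $\min\{1,(1-\|x\|)_+/t\}$. With small constants $c_1,c_2$, set
$$t=\max\Big\{\tau,\frac{c_1}{np\eta}\Big\},\qquad J=\max\Big\{1,\Big\lfloor c_2\min\Big\{\frac\eta p,\frac{It}{p\eta}\Big\}\Big\rfloor\Big\}.$$
Then $J\ge c\min\{\eta/p,1+D\}$, so it suffices to prove $Q^*\ge3J/(8\eta)$. If $\eta=J=1$, this is trivial, since $\mathcal F$ is nonempty: take a very wide majority far from the class. We exclude that case.

Let $g=g_\tau$ if $t=\tau$, and $g=g_0$ otherwise. Put $a=p\max g$, so that $cp\le a\le Cp$.

*The problems.* Choose sites $z_1,\dots,z_J$ such that the balls $B(z_k,2)$ are disjoint and lie in $B(0,\rho)$, where $\rho=CJ^{1/d}$. Let $\psi(x)=\min\{1,(2-\|x\|)_+\}^2$ and
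$$h_0(x)=\frac a\eta\,\psi(x/\rho)+p\sum_{k=1}^Jg_t(x-z_k)+\phi(x).$$
The first two terms have mass at most $CJp/\eta<1$. The term $\phi$ is a multiple of a distant, dilated copy of $\psi$, and supplies the remaining mass. We make it so wide that $\int\|\nabla\phi\|^2/\phi\le I/6$.

In problem $k$, let
$$f_2=g(\cdot-z_k),\qquad p_1f_1=h_0-p\,g_t(\cdot-z_k).$$
The other $J-1$ sites hold decoys. On $B(z_k,2)$ we have $p_1f_1=a/\eta$, so condition 1 of Theorem 1 holds.

*Their Fisher information.* Each decoy has gradient at most $Cp/t$ on a set of volume at most $Ct$, where $p_1f_1\ge a/\eta$. The gradients of the different pieces have disjoint supports. Hence
$$p_1\mu(\mathbb R^d)\le C\frac p\eta J^{1-2/d}+C(J-1)\frac{p\eta}t+\frac I6.$$
The middle term is at most $I/6$ for small $c_2$. So is the first term. If $\eta=1$, then $J\ge2$ and it is at most $CJp/t\le Cc_2I$. Otherwise, $J\le\eta/p$ bounds it by $C(p/\eta)^{2/d}$, and condition 2 applies. Since $p_1\ge1/2$, all $J$ problems belong to $\mathcal F$.

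*The pool reveals little.* The marginal density in problem $k$ is $h_k=h_0+p(g-g_t)(\cdot-z_k)$. If $t=\tau$, then $h_k=h_0$. Otherwise, $|g_0-g_t|$ is at most $Ct$ on $B(0,1-t)$ and at most $C$ on the rest of the unit ball. Thus
$$\mathrm{KL}(h_k^{\otimes n}\,\|\,h_0^{\otimes n})\le n\int\frac{(h_k-h_0)^2}{h_0}\le Cnp\eta t=Cc_1.$$
For small $c_1$, Pinsker's inequality puts the two laws of the pool within total variation distance $1/8$.

*The queries.* Run a method with budget $Q$, answering "majority" to every query. Let $q_k$ be the number of its queries in $B(z_k,1)$. This is a function of the positions and of the method's random seed, and $\sum_kq_k\le Q$.

In problem $k$, the real run agrees with this run until the first rare label. Given the positions, an example in $B(z_k,1)$ is rare with probability at most $\eta$, and no other example is rare. The probability of success is therefore at most
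$$\mathbb E_{h_k}\min\{1,\eta q_k\}\le\eta\,\mathbb E_{h_0}q_k+1/8.$$
If the method succeeds with probability at least $1/2$ on every problem, averaging over $k$ gives $1/2\le\eta Q/J+1/8$. Hence $Q\ge3J/(8\eta)$. ■

The local gradient bound in Theorem 1 cannot be dropped, because the majority could then dip exactly where the class lies. To see this, assume conditions 1 and 2 of Theorem 2, with $\eta\le2^{-d-1}$ and $D\ge C$. Repeat the construction with $J=\lfloor c_2\eta/p\rfloor$ and with the sum over sites omitted from $h_0$.

Problem $k$ now has one dip, in which $p_1f_1\ge a/(2\eta)$. The dip costs $Cp\eta/t\le CI/D\le I/6$, and the difference $h_k-h_0$ is unchanged. The last step, with $2\eta$ in place of $\eta$, gives $Q\ge c/p$.

### 3.2 ALICE and MALICE

With one rare class, these methods let $r'$ be the smallest distance from an example to its $np$-th nearest neighbor. They count the examples within $r'$ of each example. The score of an example is the largest excess of its count over that of an example within $tr'$, where $t\ge2$ may grow during the run. They query the highest score. ALICE then removes the queried example from consideration, and MALICE removes everything within $r'$ of it.

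**Proposition 3.** Let $\eta=1$, $\tau=0$ and $p\le c$. There is a problem in $\mathcal F$ on which, with probability tending to 1 as $n\to\infty$, both methods need at least $c\min\{1/p,Ir^2/p\}$ labels.

**Proof.** Take $r=1$, $f_2=g_0$ and $a=p\max g_0$. Let $p_1f_1$ be the sum of the following pieces, placed far apart:

- the plateau $a\psi(x/2)$;
- $J$ bumps of mass $2p$, each a translate of a multiple of $(1-\|x\|/\theta)_+^2$;
- a wide remainder $\phi\le a$, as above.

Here $\theta<1$ is a small constant chosen below. The plateau and the bumps contribute at most $Cp(1+J/\theta^2)$ to the Fisher information. So we may take $J=\lfloor c\theta^2\min\{1/p,I/p\}\rfloor$. If this is zero, the claim is trivial.

Let $\theta\rho_*$ be the radius of the centered ball that holds half of a bump, so that $\rho_*\in(0,1)$ depends only on $d$. This ball is a superlevel set of a strictly decreasing radial profile, so it has more mass than any translate. In particular, moving it by $\theta\rho_*$ reduces its mass from $p$ to $(1-c_3)p$, where $c_3>0$ depends only on $d$.

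A ball of radius at most $\theta$ that misses the bumps has mass at most $C\theta^dp$. Choose $\theta$ so that this is less than $c_3p/4$.

Empirical measures converge uniformly over balls, and the examples become dense in each bump. Hence $r'\to\theta\rho_*$ in probability. With probability tending to 1, each bump contains an example whose score exceeds $c_3np/2$ for every $t\ge2$. The score of a rare example is at most its count, which is less than $c_3np/2$. A query outside a bump removes nothing from that bump. So all $J$ bumps are queried before any rare example. ■

On the same problem, Theorem 1 gives RISE a constant label cost at constant confidence, once $np\ge C\log n$ and $n\ge Ir^2/p^2$.

## 4 Conclusion

When the majority class has bumps of its own, unlabeled examples can replace labels in rare class discovery. For a class with a sharp spherical edge, the optimal number of labels is inversely proportional to the size of the pool, between the limits set by random sampling and by the overlap. A blurred edge ends the gain at the pool size that resolves the blur. RISE attains these rates without knowing the priors, the radii or the Fisher information of the majority.

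Three questions remain open: the true dependence on the dimension, the cost of not knowing $\eta$, and the rate of exchange when the boundary is an arbitrary convex surface.
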